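# Linear domain discriminators with dimension-free guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation bounds for domain adaptation compare tasks through the disagreement of pairs of classifiers. In practice one trains a single linear classifier to tell the tasks apart. We ask how much this shortcut loses on bag-of-words data, and show that the loss can be bounded independently of the vocabulary size. Suppose that the target follows a naive Bayes model, the source is arbitrary, and no linear discriminator has advantage above $\varepsilon$. If the feature variances are bounded below, the worst-case discrepancy is $\varepsilon\log^{2+o(1)}(1/\varepsilon)$. If rare words are allowed, it is still bounded by a fixed power of $\varepsilon$, but no polylogarithmic factor suffices. The upper bounds extend to arbitrary functions of several halfspaces, and they yield nearly optimal pseudorandom generators for this class.

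## 1 Introduction

A learner who has labeled data from several source tasks and only unlabeled data from the target must decide which sources to trust. Theory suggests measuring their relevance by the discrepancy [2] or the disparity discrepancy [17]. Pentina and Lampert [11] proved a bound in terms of the latter that is uniform in the source weights, and derived a weighting algorithm from it. Their experiments use linear classifiers on 5000 unigram and bigram features. There they estimate the discrepancy by training a linear classifier to separate source from target, a proxy that also appears in [2].

This step is not covered by their guarantee. Two linear classifiers disagree on a double wedge, whereas a linear discriminator sees only halfspaces. Halfspace probabilities determine a distribution, but Zaitsev [16] showed that this determination is unstable. Quantitative versions exist for transport distances [3]. To pass from those to classification errors one needs scores that avoid the decision threshold. For discrete features this fails, because a score can have atoms arbitrarily close to the threshold and can spread over more and more orders of magnitude as the vocabulary grows.

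We ask whether the shortcut is nevertheless sound for the standard models of text, with a loss that does not depend on the number of features. Our main result says that it is. Only the target has to follow the model, and nothing is assumed about the sources or about the weights and margins of the classifiers. We also show that the order of the loss depends on whether the model contains rare words.

## 2 Main result

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_j$ is $\{0,1\}$ (presence of a word) or $\{0,1,2,\dots\}$ (its count). The class $\mathcal H$ consists of the classifiers that predict $+1$ if $u(x)>0$ and $-1$ otherwise, with $u$ affine. For distributions $P,Q$ on $\mathcal X$, the advantage of the best linear discriminator is

$$\Delta(P,Q)=\sup_u|P(u>0)-Q(u>0)|. \tag{1}$$

The disparity discrepancy and the discrepancy are

$$d_{h,\mathcal H}(P,Q)=\sup_{h'\in\mathcal H}|P(h\ne h')-Q(h\ne h')|,\qquad \mathrm{disc}(P,Q)=\sup_{h\in\mathcal H}d_{h,\mathcal H}(P,Q).$$

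More generally, we define

$$\mathrm{disc}_t(P,Q)=\sup\big|\mathbf E_PF(h_1,\dots,h_t)-\mathbf E_QF(h_1,\dots,h_t)\big|, \tag{2}$$

where the supremum is over $h_1,\dots,h_t\in\mathcal H$ and $F:\{-1,1\}^t\to[0,1]$. Clearly $\Delta\le\mathrm{disc}\le\mathrm{disc}_2$.

A *bag-of-words model with $K$ components* is a mixture of $K$ product distributions whose binary coordinates are Bernoulli and whose count coordinates are Poisson. For example, the marginal of a two-class naive Bayes model has $K=2$. For $v\in(0,1]$, the model is *$v$-balanced* if every coordinate has variance at least $v$ in every component. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

**Theorem 1.** *Let $P$ be a bag-of-words model with $K$ components, and let $Q$ be any distribution on $\mathcal X$ with $\Delta(P,Q)\le\varepsilon$, where $\varepsilon\in(0,1]$. Put $L=\ln(e/\varepsilon)$. Then the following hold for all $d$ and $t$.*

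*(a) If $P$ is $v$-balanced, then*

$$\mathrm{disc}_t(P,Q)\le\varepsilon\left(\frac{CKL}{v}\ln\frac{2L}{v}\right)^t. \tag{3}$$

*(b) Without any assumption on the word frequencies,*

$$\mathrm{disc}_t(P,Q)\le C\,t\,L^2\,\varepsilon^{1/(tK+1)}. \tag{4}$$

The next theorem shows that the two cases behave differently.

**Theorem 2.** *For every sufficiently small $\varepsilon>0$, and in each of the cases below, there are $d$, distributions $P,Q$ on $\{0,1\}^d$ with $\Delta(P,Q)\le\varepsilon$, and $h,h'\in\mathcal H$ with the stated properties.*

*(a) $P$ is uniform, and*

$$P(h\ne h')-Q(h\ne h')\ge\tfrac1{13}\,\varepsilon\ln^2(1/\varepsilon). \tag{5}$$

*(b) $P$ is a product of identical Bernoulli distributions, and*

$$P(h\ne h')-Q(h\ne h')\ge\varepsilon\exp\big(c\ln^{1/5}(1/\varepsilon)\big). \tag{6}$$

**Discussion** For fixed $K$ and $v\le1/4$, inequalities (3) and (5) determine the worst-case loss of the shortcut. It is a factor $\ln^2(1/\varepsilon)$, up to $(\ln\ln(1/\varepsilon))^2$. With rare words, (4) still gives a bound that is uniform over all vocabularies and frequencies, but (6) rules out every polylogarithmic factor. Some assumption on the target is necessary: the proof of Theorem 2(a) also produces distributions on a cube with discrepancy $1$ and arbitrarily small $\Delta$.

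The main step towards (3) is a fact about sums of independent variables (Lemma 4). Whatever the weights, outside an event of probability $\varepsilon$ a linear score takes its positive values in only $O(L\ln 2L)$ dyadic intervals, for fixed $v$. These intervals can be arbitrarily far apart, so this is not a margin condition. The proof uses two devices from inverse Littlewood–Offord theory: dissociated sets of weights [1, 14] and the level sets of Halász [9]. We then treat each classifier one scale at a time, an idea familiar from simulations of threshold gates [5], where the number of scales grows polynomially with $d$.

With rare words the number of scales is unbounded. For (4) we therefore round the weights at quantiles, in the spirit of the discretisation in [7], and control the rounding by a theorem of Zaitsev [15]. The example behind (6) consists of short documents and two classifiers that rank the words in different orders. Its analysis combines the Hilbert kernel, the classical witness for the norm of triangular truncation, with the Rademacher–Menshov decomposition.

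We do not determine the exact loss with rare words. For $K=1$ it lies between $\exp(c\ln^{1/5}(1/\varepsilon))$ and $CL^2\varepsilon^{-2/3}$. Our results also concern the best linear discriminator under the zero-one loss. The logistic loss used in [11] need not find it, for instance when $P$ and $Q$ have the same mean.

## 3 Applications

**Multi-source adaptation.** As in [11], let there be $k$ source tasks with marginals $D_i$ and a target task with marginal $D_T$, with i.i.d. unlabeled samples $S_i^u$ and $S_T^u$ of size $n$. Write $\mathrm{er}_i$ and $\mathrm{er}_T$ for the expected errors, and put $\lambda_{Ti}=\inf_{h\in\mathcal H}(\mathrm{er}_T(h)+\mathrm{er}_i(h))$. Assume that $D_T$ is a bag-of-words model. Let $\omega(\varepsilon)$ be the smaller of the applicable right-hand sides of (3) and (4) for $t=2$, with $\omega(\varepsilon)=1$ for $\varepsilon>1$.

**Corollary 1.** *With probability at least $1-\delta$, for all $h\in\mathcal H$ and all convex weights $\alpha$,*

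$$\mathrm{er}_T(h)\le\sum_{i=1}^k\alpha_i\left[\mathrm{er}_i(h)+\omega\left(\Delta(S_T^u,S_i^u)+C\sqrt{\frac{d+\ln(2k/\delta)}{n}}\right)+\lambda_{Ti}\right]. \tag{7}$$

*Proof.* The triangle inequality gives $\mathrm{er}_T(h)\le\mathrm{er}_i(h)+\mathrm{disc}(D_T,D_i)+\lambda_{Ti}$ [2]. Halfspaces have VC-dimension at most $d+1$. By uniform convergence and a union bound over the $k+1$ samples, the argument of $\omega$ is at least $\Delta(D_T,D_i)$ for every $i$. Apply Theorem 1 and average. □

The term $\sum_i\alpha_i\mathrm{er}_i(h)$ can be made empirical by any deviation bound that is uniform in $\alpha$ and $h$, as is done in [11]. Theorem 2 applies to the adaptation bound itself. If the target $P$ and the source $Q$ are both labeled by $h'$, then $\lambda=0$, and (5) and (6) are lower bounds on the gap between the target and source errors of $h$.

**Pseudorandomness.** Let $P$ be uniform on $\{0,1\}^d$. By (3), *every* distribution that fools halfspaces with error $\varepsilon$ fools all functions of $t$ halfspaces with error $\varepsilon(CL\ln2L)^t$.

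**Corollary 2.** *For $\delta\le1/2$ there is an explicit generator that $\delta$-fools all functions of $t$ halfspaces on $\{0,1\}^d$ with seed length $O(s\ln^2 s)$, where $s=\ln(d/\delta)+t\ln 2t$.*

*Proof.* Corollary 1.2 in [6] gives an explicit generator that $\varepsilon$-fools halfspaces with seed length $O(\log(d/\varepsilon)(\log\log(d/\varepsilon))^2)$. Choose $\varepsilon$ so that $L=C'(t\ln2t+\ln(1/\delta))$, with $C'$ a large constant. Then $(CL\ln2L)^t\le e^{L/2}$, so the error is at most $e^{1-L/2}\le\delta$. □

The best general bound that we know for this class is $O\big((t^2+t\log(t/\delta)+\log d)(t+\log(t/\delta))\big)$, from Corollary 1.4 in [7]. The later works [10, 12] concern intersections and thresholds of halfspaces. Corollary 2 reduces the dependence on $t$ from cubic to nearly linear, and the dependence on $\log(1/\delta)$ from quadratic to nearly linear. Linear dependence on $t$ is necessary when $t\le d$, since the class contains all functions of $t$ coordinates.

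## A Proofs

We use three published inequalities.

**Lemma 1** ([4]). *A real random variable $Y$ falls into any given interval of length $1$ with probability at most $C\int_0^1|\mathbf E\,e^{2\pi\mathrm i\xi Y}|\,d\xi$.*

**Lemma 2** (Special case of the main result of [15]). *Let $X_j$ be finitely many independent Bernoulli variables with means at most $\eta$, and let $X_j'$ be independent Poisson variables with the same means. For all real $w_j$, the distribution functions of $\sum_jw_jX_j$ and $\sum_jw_jX_j'$ differ by at most $C\eta$ at every point.*

**Lemma 3** (Vector-valued Calderón–Zygmund inequality, Section 5.6 in [8]). *Let $\kappa_J(y)=1/y$ for $1<|y|<J$ and $\kappa_J(y)=0$ otherwise. For $1<p\le2\le r<\infty$ and $p'=p/(p-1)$,*

$$\Big\|\Big(\sum_i|\kappa_J*f_i|^p\Big)^{1/p}\Big\|_{L^r(\mathbb R)}\le C\,r\,p'\,\Big\|\Big(\sum_i|f_i|^p\Big)^{1/p}\Big\|_{L^r(\mathbb R)}.$$

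The constant in Lemma 3 does not depend on $J$, because the Fourier transforms and the Hörmander constants of the kernels $\kappa_J$ are uniformly bounded.

For $A\subset\mathbb Z$ we write $[A]=\bigcup_{a\in A}[2^a,2^{a+1})$. We first show that a linear score occupies few scales.

**Lemma 4.** *Let $X_1,\dots,X_d$ be independent. Suppose that each $X_j$ is a finite sum of independent Bernoulli and Poisson variables and has variance $v_j\ge v$, where $v\in(0,1]$. Let $u=\theta+\sum_jw_jX_j$, $\varepsilon\in(0,1]$ and $\ell=\ln(e/\varepsilon)/v$. Then there is a set $A$ of at most $C\ell\ln2\ell$ integers with $\Pr(u>0,\ u\notin[A])\le\varepsilon$.*

*Proof.* Call positive numbers $u_0,\dots,u_N$ a *chain* if $u_{l+1}\ge32u_l$ for all $l$. A set that meets $6N+1$ dyadic intervals contains such a chain. It therefore suffices to find an event of probability at least $1-\varepsilon$ on which every chain of values of $u$ has $N\le C\ell\ln2\ell$.

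This statement is invariant under rescaling $u$, and it is trivial if $\Pr(u>0)\le\varepsilon$. So we may assume that

$$\Pr(0<u<1)\le\varepsilon/2\le\Pr(0<u\le1). \tag{8}$$

*Step 1: the weights have few generators.* Call an index set $I$ *dissociated* if $|\sum_{j\in I}a_jw_j|>1$ for every non-zero $a\in\{-1,0,1\}^I$.

Consider a Bernoulli variable, or a Poisson variable of mean at most $1$, with variance $\sigma^2$. Its law is a mixture that gives weight at least $\sigma^2/2$ to a fair coin on $\{0,1\}$. Each $X_j$ is a sum of such variables. Hence, independently over $j$, one of its summands is a fair coin with probability at least $1-e^{-v/2}\ge v/4$.

Let $I$ be dissociated. Condition on everything except the outcome of one such coin for each $j\in I$ that has one. At most one outcome of these coins puts $u$ in $(0,1]$. By (8), $\varepsilon/2\le(1-v/8)^{|I|}$, and so $|I|\le8\ell$.

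Fix a maximal dissociated set $I$ and put $D=|I|+1$. By maximality, every weight has the form

$$w_j=\sum_{i\in I}a_{ji}w_i+e_j,\qquad a_{ji}\in\{-1,0,1\},\quad|e_j|\le1.$$

Let $b_j=((a_{ji})_{i\in I},e_j)\in[-1,1]^D$. For $\xi\in[0,1]$, let $\tau(\xi)\in[0,1]^D$ consist of the fractional parts of $\xi w_i$, $i\in I$, followed by $\xi$ itself. Then

$$\xi w_j\equiv\langle b_j,\tau(\xi)\rangle\pmod 1. \tag{9}$$

*Step 2: many frequencies make all weights nearly integral.* Let $\|y\|$ be the distance from $y$ to the nearest integer, and put $|\xi|_w=(\sum_jv_j\|\xi w_j\|^2)^{1/2}$. This quantity satisfies the triangle inequality. For Bernoulli and Poisson variables, and hence for their sums,

$$|\mathbf E\,e^{2\pi\mathrm iyX_j}|\le e^{-v_j(1-\cos2\pi y)}\le e^{-8v_j\|y\|^2}.$$

Lemma 1 and (8) give $\int_0^1e^{-8|\xi|_w^2}d\xi\ge c\varepsilon$. Thus $B_0=\{\xi\in[0,1]:|\xi|_w\le C\sqrt\ell\}$ has Lebesgue measure at least $c\varepsilon$.

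Partition $[0,1]^D$ into $(2D)^D$ cubes of side $1/(2D)$. If $\tau(\xi)$ and $\tau(\xi')$ lie in the same cube, then $|\langle b_j,\tau(\xi)-\tau(\xi')\rangle|\le1/2$ for all $j$, and (9) gives

$$|\xi-\xi'|_w^2=\sum_jv_j\langle b_j,\tau(\xi)-\tau(\xi')\rangle^2.$$

The part of $B_0$ that corresponds to one cube therefore has a distance-preserving map into Euclidean $\mathbb R^D$, whose image has diameter at most $C\sqrt\ell$.

Put $\eta=1/(768\ell)$. Each part splits into at most $(1+C\sqrt\ell/\eta)^D$ Borel pieces of $|\cdot|_w$-diameter at most $\eta$. Take the piece of largest measure among all parts and subtract one of its elements from it. This shows that

$$B=\{\xi\in[-1,1]:|\xi|_w\le\eta\}\quad\text{has measure}\quad|B|\ge e^{-C\ell\ln2\ell}. \tag{10}$$

*Step 3: these frequencies make typical scores nearly congruent.* For $\xi\in B$, let $\delta_j(\xi)\in(-\frac12,\frac12]$ be congruent to $\xi w_j$ modulo $1$, and put $Y_\xi(x)=\sum_j\delta_j(\xi)(x_j-\mathbf EX_j)$. For integer vectors $x,x'$,

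$$\|\xi(u(x)-u(x'))\|\le|Y_\xi(x)|+|Y_\xi(x')|. \tag{11}$$

We have $\mathbf E\,e^{y(X_j-\mathbf EX_j)}\le e^{v_jy^2}$ for $|y|\le1$. With $\beta=\sqrt v/\eta$, the definition of $B$ gives $|\beta\delta_j(\xi)|\le1$. Hence $\mathbf E\,e^{\beta|Y_\xi(X)|}\le2e^{\beta^2\eta^2}\le2e$.

Let $\bar Y(x)$ be the average of $|Y_\xi(x)|$ over $\xi\in B$. By Jensen's inequality, $\mathbf E\,e^{\beta\bar Y(X)}\le2e$. By Markov's inequality, with probability at least $1-\varepsilon/2$,

$$\bar Y(X)\le\beta^{-1}\ln(4e/\varepsilon)\le3\eta\ell=1/256.$$

Call $x$ *typical* if $\bar Y(x)\le1/256$ and $u(x)\notin(0,1)$. By (8), $X$ is typical with probability at least $1-\varepsilon$.

*Step 4: a long chain leaves too few frequencies.* Let $u_0,\dots,u_N$ be a chain of values of $u$ at typical points, and put $y_l=u_l-u_0$ for $l=1,\dots,N$. Then $y_1\ge1$ and $y_{l+1}\ge32y_l$. By (11), the average of $\|\xi y_l\|$ over $\xi\in B$ is at most $1/128$. Two applications of Markov's inequality show that, for at least half of the $\xi\in B$, at least half of the indices $l$ satisfy $\|\xi y_l\|\le1/32$.

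The set $\{\xi:\|\xi y\|\le1/32\}$ consists of intervals of length $1/(16y)$. An interval of length $a\ge2/y$ meets at most $ay+2\le2ay$ of them, and their total length is at most $a/8$. Since $1/(16y)\ge2/y'$ whenever $y'\ge32y$, this estimate can be iterated, starting from $[-1,1]$. Thus any $\lceil N/2\rceil$ given conditions $\|\xi y_l\|\le1/32$ hold together on a subset of $[-1,1]$ of measure at most $2\cdot8^{-N/2}$. A union bound over the index sets gives

$$|B|/2\le2^N\cdot2\cdot8^{-N/2}=2^{1-N/2}.$$

By (10), $N\le C\ell\ln2\ell$. □

The next lemma handles rare words.

**Lemma 5.** *Let $P$ be a bag-of-words model with one component and let $\eta\in(0,1/2]$. For every affine $u$ there are an affine $u'$ with $u'\le u$ on $\mathcal X$, and a set $A$ of at most $C\eta^{-1}\ln^2(e/\eta)$ integers, such that $P(u>0,\ u'\notin[A])\le C\eta$.*

*Proof.* Replace $x_j$ by $1-x_j$ for every binary coordinate with mean above $1/2$. Each coordinate is now non-negative, with some mean $\mu_j$ and variance at least $\mu_j/2$. Call it *rare* if $\mu_j<\eta$.

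Sort the rare coordinates by increasing weight in $u$. Cut them into consecutive blocks of total mean in $[\eta,2\eta)$, followed by a last, possibly empty, block of total mean below $\eta$. Define $u'$ by lowering each rare weight to the smallest weight in its block. Then $u'\le u$.

The coordinates of the last block all vanish with probability at least $1-\eta$. Without them, $u'$ is an affine function of the block sums and the non-rare coordinates. These are independent and have variances at least $\eta/2$. Lemma 4 with $v=\eta/2$ and $\varepsilon=\eta$ gives a set $A$ of the required size with $P(u'>0,\ u'\notin[A])\le2\eta$.

It remains to show that $P(u>0)-P(u'>0)\le C\eta$. By Lemma 2, applied conditionally on the other coordinates, replacing the rare Bernoulli coordinates by Poisson ones changes each of these probabilities by at most $C\eta$. After this replacement, the rare coordinates are the counts of a unit-rate Poisson process $\Pi$ on $\mathbb R$ in consecutive intervals of lengths $\mu_j$. These intervals partition some $[0,\Lambda)$.

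Let $w(y)$ and $w'(y)$ be the weights that $u$ and $u'$ give to position $y$. Blocks are shorter than $2\eta$, so $w'(y+2\eta)\ge w(y)$ for $0\le y<\Lambda-2\eta$. Generate $u$ from $\Pi$ and $u'$ from the shifted process $\Pi+2\eta$, using the same non-rare coordinates. In this coupling $u'\ge u$, unless $\Pi$ has a point in $[-2\eta,0)\cup[\Lambda-2\eta,\Lambda)$. That event has probability at most $4\eta$. □

We now convert a bound on the number of scales into a bound on $\mathrm{disc}_t$.

**Lemma 6.** *Let $q,N\ge1$ and let $P$ be a distribution on $\mathcal X$. Suppose that for every affine $u$ there are affine functions $u_1,\dots,u_q\le u$ on $\mathcal X$, and sets $A_1,\dots,A_q$ of at most $N$ integers each, with*

$$P\big(u>0\text{ and }u_i\notin[A_i]\text{ for all }i\big)\le\eta.$$

*Then $\mathrm{disc}_t(P,Q)\le(CN)^{qt}\Delta(P,Q)+2t\eta$ for every distribution $Q$ on $\mathcal X$.*

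*Proof.* Consider functions on $[1,2]\times\mathcal X$ of the form $f(\zeta,x)=\int e^{\mathrm i\zeta u(x)}\mu(du)$, where $\mu$ is a finite complex measure on the space of affine functions. Let $\|f\|_{\mathcal A}$ be the infimum of the total variation of such $\mu$. Products of functions correspond to convolutions of measures, so this norm is submultiplicative.

Let $\zeta$ be random with the symmetric triangular density on $[1,2]$, and let $\chi(y)=\mathbf E\,e^{\mathrm i\zeta y}$. Two integrations by parts give $|\chi'(y)|\le C/(1+y^2)$. For every affine $u$,

$$|\mathbf E_P\chi(u)-\mathbf E_Q\chi(u)|=\Big|\int\chi'(y)\big(P(u>y)-Q(u>y)\big)dy\Big|\le C\Delta(P,Q).$$

Integrating with respect to $\mu$, we obtain

$$|\mathbf E_\zeta(\mathbf E_Pf-\mathbf E_Qf)|\le C\|f\|_{\mathcal A}\,\Delta(P,Q). \tag{12}$$

Let $\psi$ vanish outside $(\frac12,2)$, equal $1$ at $1$, and be linear on $[\frac12,1]$ and $[1,2]$. Its Fourier transform is integrable, so $\|\psi(\zeta u(x))\|_{\mathcal A}\le C$ for every affine $u$. Moreover, $\sum_{b\in\mathbb Z}\psi(2^{-b}y)=1$ for $y>0$. Hence the function

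$$\varphi_A(y)=\sum_{b\in A\cup(A+1)\cup(A+2)}\psi(2^{-b}y)$$

takes values in $[0,1]$, vanishes for $y\le0$, and satisfies $\varphi_A(\zeta y)=1$ for $y\in[A]$ and $\zeta\in[1,2]$. For affine $u$ define

$$f_u(\zeta,x)=1-\prod_{i=1}^q\big(1-\varphi_{A_i}(\zeta u_i(x))\big).$$

Then $0\le f_u\le[\![u>0]\!]$ and $\|f_u\|_{\mathcal A}\le(CN)^q$. Also $\mathbf E_P([\![u>0]\!]-f_u)\le\eta$ for every $\zeta$.

Let $h_1,\dots,h_t$ be given by affine functions $u^1,\dots,u^t$. We may assume that these have no zeros on $\mathcal X$. Indeed, if $y\downarrow0$ outside the countable set $u^j(\mathcal X)$, the classifiers of $u^j-y$ converge pointwise to $h_j$. Given $F$, put

$$f=\sum_{\sigma\in\{-1,1\}^t}F(\sigma)\prod_{j=1}^tf_{\sigma_ju^j}.$$

At each $x$, only the term with $\sigma=(h_1(x),\dots,h_t(x))$ can be non-zero. Therefore $f\le F(h_1,\dots,h_t)$ everywhere, and $\mathbf E_Pf\ge\mathbf E_PF(h_1,\dots,h_t)-2t\eta$. Since $\|f\|_{\mathcal A}\le2^t(CN)^{qt}$, inequality (12) yields

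$$\mathbf E_PF(h_1,\dots,h_t)-\mathbf E_QF(h_1,\dots,h_t)\le(CN)^{qt}\Delta(P,Q)+2t\eta.$$

The same argument applies to $1-F$. □

*Proof of Theorem 1.* For (a), apply Lemma 4 to $u$ under each component and take the union of the $K$ resulting sets. Lemma 6 then applies with $q=1$, $u_1=u$, $\eta=\varepsilon$ and $N=CK(L/v)\ln(2L/v)$. The term $2t\varepsilon$ is absorbed by increasing $C$.

For (b), apply Lemma 5 under each component and use Lemma 6 with $q=K$. For a constant $C_1\ge1$ and all $\eta\in(0,1/2]$, this gives

$$\mathrm{disc}_t(P,Q)\le\big(C_1\eta^{-1}\ln^2(e/\eta)\big)^{tK}\varepsilon+Ct\eta.$$

Take $\eta=C_1L^2\varepsilon^{1/(tK+1)}$. If $\eta>1/2$, then (4) is trivial. Otherwise $\ln(e/\eta)\le L$, so the first term is at most $\varepsilon^{1/(tK+1)}$ and (4) follows. □

*Proof of Theorem 2(a).* We construct an example in the Gaussian plane and transfer it to the cube. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and put

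$$\kappa(x)=-\int_{\sqrt\varepsilon}^1\gamma_\sigma'(x)\,d\sigma=g(x)\gamma_1(x),\qquad g(x)=\frac{1-e^{-(1/\varepsilon-1)x^2/2}}{x}.$$

The function $g$ is odd and uniformly continuous, and $|g(x)|\le\min\{1/|x|,|x|/(2\varepsilon)\}\le\varepsilon^{-1/2}$. Furthermore,

$$\int_0^\infty\kappa(x)\,dx=\int_{\sqrt\varepsilon}^1\gamma_\sigma(0)\,d\sigma=\frac{\ln(1/\varepsilon)}{2\sqrt{2\pi}}. \tag{13}$$

Consider a halfplane $\{ax+by>z\}$. Differentiating its Gaussian probability with respect to the two means shows that the integral of $\gamma_\sigma'(x)\gamma_\tau'(y)$ over it is $-ab\,\gamma_R'(z)$, where $R^2=a^2\sigma^2+b^2\tau^2$. This vanishes if $ab=0$. Otherwise, polar coordinates in $(|a|\sigma,|b|\tau)$ give

$$\Big|\iint_{ax+by>z}\kappa(x)\kappa(y)\,dx\,dy\Big|\le\frac\pi2\int_0^\infty|\gamma_R'(z)|\,R\,dR\le\frac\pi4. \tag{14}$$

Let $d=2n$ and write the coordinates as uniform signs. Let $S_1,S_2$ be the sums of the two halves, divided by $\sqrt n$, and put $G=g(S_1)g(S_2)$. Since $\mathbf EG=0$ and $|\varepsilon G|\le1$, the formula $dQ=(1+\varepsilon G)\,dP$ defines a distribution. Let $h,h'$ be the classifiers of $S_1,S_2$. By (13) and the central limit theorem, as $n\to\infty$,

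$$P(h\ne h')-Q(h\ne h')\to\frac{\varepsilon\ln^2(1/\varepsilon)}{4\pi}.$$

As $4\pi<13$ and $\pi/4<1$, it remains to show that $\limsup_n|\mathbf E\,G[\![u>0]\!]|\le\pi/4$ for every sequence of affine functions $u=u_n$.

We use a head and tail decomposition as in [13]. Write $u=U+V$, where $U$ contains the constant term and the $m=\lceil n^{1/4}\rceil$ coordinates whose weights are largest in absolute value. Deleting these coordinates from $S_1,S_2$ gives $S_1',S_2'$ and $G'=g(S_1')g(S_2')$. Then $\sup|G-G'|\to0$, and $G'$ has mean zero and is independent of $U$. This settles the case $V=0$. Otherwise, rescale so that the smallest weight in $U$ has absolute value $1$, and let $\sigma^2$ be the variance of $V$. After passing to a subsequence, one of two cases holds for all $n$.

If $\sigma\le m^{1/4}$, then $[\![u>0]\!]\ne[\![U>0]\!]$ has probability at most

$$\Pr(|U|\le m^{3/8})+\Pr(|V|>m^{3/8})=O(m^{-1/8}),$$

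by the Erdős–Littlewood–Offord and Chebyshev inequalities. The correlation therefore tends to $0$.

If $\sigma>m^{1/4}$, Lindeberg's theorem shows that, along a further subsequence, $(S_1',S_2',V/\sigma)$ converges in law to a Gaussian vector $(Z_1,Z_2,Z_3)$. Its marginals are standard, and $Z_1,Z_2$ are independent. Since $Z_3$ has a continuous law,

$$\mathbf E\,G'[\![V/\sigma>z]\!]\to\mathbf E\,g(Z_1)g(Z_2)[\![Z_3>z]\!]\quad\text{uniformly in }z.$$

Now $Z_3$ is a linear combination of $Z_1,Z_2$ plus an independent variable. Conditioning on that variable and using (14), we see that the limit is at most $\pi/4$ in absolute value. Averaging over $U$ completes the proof. □

The normalised positive and negative parts of $G\,dP$ are supported on $\{h=h'\}$ and $\{h\ne h'\}$ respectively. For large $n$ they have discrepancy $1$ and $\Delta=O(\ln^{-2}(1/\varepsilon))$, as claimed in the discussion.

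*Proof of Theorem 2(b).* Fix an integer $r\ge2$. Let $J=2^{C_0r^4}$ for a large integer constant $C_0$, and let $s=\ln J$. Divide $[-J,2J)^2$ into $M=9J^2$ unit cells. We use $d=(r+1)M$ features, one for each pair of an index $j\in\{0,\dots,r\}$ and a cell. A tuple of points $z_j=(a_j,b_j)$, $j=0,\dots,r$, is *encoded* by the binary vector with a one at $(j,\text{cell of }z_j)$ for each $j$ and zeros elsewhere.

For $z_0\in[0,J)^2$, let $\pi_{z_0}$ be the signed measure with density

$$(2s)^{-2}\kappa_J(a-a_0)\,\kappa_J(b-b_0).$$

It has total mass $0$ and total variation $1$. Take $z_0$ uniform on $[0,J)^2$, give $(z_1,\dots,z_r)$ the signed measure $\pi_{z_0}^{\otimes r}$, and let $\nu$ be the image of the result under the encoding. Then $\nu$ has total mass $0$ and total variation at most $1$.

*Two classifiers detect $\nu$.* Let $h$ be the classifier of

$$(r+1)^{-\lfloor a_0\rfloor}-\sum_{j=1}^r(r+1)^{-\lfloor a_j\rfloor},$$

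which is a linear function of the encoding. Almost everywhere $|a_j-a_0|>1$, so $h=1$ exactly when $a_j>a_0$ for all $j\ge1$. Define $h'$ in the same way from the $b_j$. Then $\nu(h=1)=\nu(h'=1)=0$ and $\nu(h=h'=1)=4^{-r}$. Hence

$$\nu(h\ne h')=-2\cdot4^{-r}. \tag{15}$$

*One classifier detects much less.* We claim that every affine $u$ satisfies

$$|\nu(u>0)|\le2\cdot16^{-r}. \tag{16}$$

On encodings, $u=\theta+\sum_{j=0}^rW_j(z_j)$, where each $W_j$ is constant on cells. For each $j\ge1$, order the cells by the value of $W_j$, and call a set of consecutive cells a *run*. These orders do not depend on $z_0$.

Fix $z_0$, regard $\pi=\pi_{z_0}$ as a measure on the cells, and put $m=r16^r$. In the $j$-th order, single out the cells at which the cumulative mass of $|\pi|$ first reaches a positive multiple of $1/m$. This partitions the cells into at most $2m+1$ runs, each of which is a single cell or has $|\pi|$-mass at most $1/m$. Move the mass of each run to one of its cells, and call the resulting signed measure $\pi_j$.

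A set of the form $\{W_j>y\}$ splits at most one run, so its measures under $\pi$ and $\pi_j$ differ by at most $1/m$. Replace the factors of $\pi^{\otimes r}$ by $\pi_1,\dots,\pi_r$, one at a time. All factors have total variation at most $1$, so

$$|\pi^{\otimes r}(u>0)|\le\frac rm+\prod_{j=1}^r\|\pi_j\|_1, \tag{17}$$

where $\|\pi_j\|_1$ is the sum of $|\pi(I)|$ over the runs $I$ of the $j$-th partition.

For $0\le l\le\log_2M$, let $\mathcal D_{j,l}$ be the partition of the $j$-th order into consecutive runs of $2^l$ cells, the last of which may be shorter. Every run is a disjoint union of such dyadic runs, with at most two from each level. The $j$-th partition thus uses at most $4m+2$ dyadic runs per level, and none of them twice. Choose $p$ with $p'=\ln(4m+2)$, so that $2\le p'\le Cr$. Hölder's inequality gives

$$\|\pi_j\|_1\le\rho_j(z_0):=e\sum_l\Big(\sum_{I\in\mathcal D_{j,l}}|\pi_{z_0}(I)|^p\Big)^{1/p}.$$

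As a function of $z_0$, the quantity $\pi_{z_0}(I)$ equals $(2s)^{-2}(\kappa_J\otimes\kappa_J)*\mathbf 1_I$. At each level, $(\sum_I\mathbf 1_I^p)^{1/p}$ is the indicator of a square of area $9J^2$. Apply Lemma 3 in each of the two variables in turn, and sum over the at most $Cs$ levels. For $C_0$ large enough,

$$\big(\mathbf E_{z_0}\rho_j^r\big)^{1/r}\le Cs\cdot(2s)^{-2}(Crp')^2\,9^{1/r}\le\frac{Cr^4}{s}\le\frac1{16}.$$

By Hölder's inequality, $\mathbf E_{z_0}\prod_j\rho_j\le16^{-r}$. Averaging (17) over $z_0$ proves (16).

*The distributions.* Under $P$, let the features be independent Bernoulli variables with mean $1/M$. Every encoding has probability

$$\big(M^{-1}(1-1/M)^{M-1}\big)^{r+1}\ge(eM)^{-(r+1)}.$$

Hence $Q=P+\frac12\,16^r\varepsilon\,\nu$ is a probability distribution whenever $16^r\varepsilon\le(eM)^{-(r+1)}$. Since $\ln M\le Cr^4$, this holds for $r=\lfloor c\ln^{1/5}(1/\varepsilon)\rfloor$, which is at least $2$ for small $\varepsilon$. By (16), $\Delta(P,Q)\le\varepsilon$. By (15), $P(h\ne h')-Q(h\ne h')=4^r\varepsilon$, which gives (6). □
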